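\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\convp}{\xrightarrow{\mathbb{P}}}
\newcommand{\data}{\mathcal{X}_n}
\newcommand{\en}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\allowdisplaybreaks

\begin{document}

\title[Coverage of credible intervals for the dispersion coefficient]{Exact frequentist coverage of non-parametric Bayesian credible intervals for the dispersion coefficient of a stochastic differential equation}
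\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limiting frequentist coverage of pointwise credible intervals for a random dispersion coefficient under hierarchical random walk priors, which include the inverse Gamma Markov chain prior. Drift and leverage are allowed. If the true coefficient has Hurst index $H,$ the posterior variance is asymptotically $2H$ times the time-averaged variance of the actual error. For $H\geq 1/2,$ nominal $95\%$ intervals cover the realised path more than $94\%$ of the time. For rough log-normal volatility with $H=0.1$ they cover it $62\%$ of the time. A data-driven correction is given.
\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

Consider the stochastic differential equation
\begin{equation}
\label{sde}
dX_t=b_t\,dt+s_0(t)\,dW_t,\quad X_0=0,\quad t\in[0,1],
\end{equation}
where $W$ is a Brownian motion on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\pp)$ that satisfies the usual conditions. The drift $b$ and the dispersion coefficient, or volatility, $s_0$ are unknown. Both may be random and may depend on the past of $W$; for $s_0$ such dependence is known as leverage. We observe $\data=(X_{t_0},\ldots,X_{t_n}),$ where $t_i=i/n,$ and wish to infer the realised path of $s_0.$

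A convenient Bayesian approach is to proceed as if the drift were zero and the dispersion coefficient were a deterministic function $s.$ If $s^2$ equals $e^{x_i}$ on $(t_{i-1},t_i],$ this gives the likelihood
\begin{equation*}
L_n(s)\propto\exp\Big(-\frac12\sum_{i=1}^n(x_i+y_ie^{-x_i})\Big),\qquad y_i=n(X_{t_i}-X_{t_{i-1}})^2,
\end{equation*}
and a prior $\Pi$ leads to the posterior $\Pi(ds|\data)\propto L_n(s)\Pi(ds).$

For a deterministic $s_0$ with a bounded derivative, \cite{gs16} obtained the posterior contraction rate $n^{-1/3}\log n$ under a prior mass condition. \cite{gmss20} obtained the rate $n^{-\beta/(2\beta+1)}$ for $\beta$-H\"older coefficients, using a histogram prior with independent heights and a number of bins that depends on $\beta.$ Better numerical results are reported for the inverse Gamma Markov chain (IGMC) prior of \cite{cemgil07}, whose smoothing parameter is given a hyperprior and learnt from the data; see \cite{gmss19,gmss23} and the survey by \cite{bms23}. Those papers apply the method to stochastic volatility, and display the result as a band of pointwise credible intervals. The theory for stochastic volatility is left open in Section 3.2 of \cite{gmss19}, and we know of no frequentist result for this posterior even when $s_0$ is deterministic.

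A main reason for computing a posterior is to obtain such a band, and one would like to know how much of the true path it contains. A contraction rate does not tell us this. In non-parametric problems the bias of the posterior centre, its sampling error and the posterior spread are typically of the same order, so that coverage depends on the constants; see \cite{cox93}, \cite{freedman99} and \cite{knapik11}. \cite{wahba83} and \cite{nychka88} argued that in spline regression the coverage is nevertheless close to nominal when it is averaged across the function. Rigorous results with data-driven smoothing, such as those of \cite{szabo15} and \cite{sniekers15}, establish coverage after the credible sets have been enlarged by a sufficiently large constant.

We find the exact limit of the coverage of the unmodified intervals, both at a fixed time and across the path. The true volatility may be smooth, a continuous semimartingale, or rough in the sense of \cite{gatheral18}. The limit is an explicit function of the Hurst index and of the profile of the volatility of volatility. We also prove a calibration identity that holds for every non-constant deterministic H\"older coefficient, with no self-similarity condition.

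Section \ref{result} states the results and Section \ref{discussion} relates them to earlier work. They are proved in Section \ref{proof} from a series of lemmas collected in the Appendix.

We write $a_n\lesssim b_n$ if $a_n\leq Cb_n$ for a constant $C,$ and $a_n\sim b_n$ if $a_n/b_n\to1.$ The positive constants $c$ and $C$ may change from line to line. The Euclidean and maximum norms of a vector are $|\cdot|$ and $|\cdot|_\infty,$ and $\|\cdot\|_q$ is the norm of $L_q(\pp).$ Functions act on vectors coordinatewise, and $(Dx)_i=x_{i+1}-x_i$ for $1\le i<n.$ The standard normal distribution function is $\Phi.$ Stable convergence means convergence in law jointly with every $\mathcal F$-measurable random variable.

\section{Main theorems}
\label{result}

We begin with the class of priors.

\begin{defin}
\label{prior}
Let $a>0.$ Let $\psi\in C^4(\mathbb R)$ be even and convex, with $\psi(0)=0$ and $\psi''(0)=1/2.$ Let $\varpi$ be a probability density on $(0,\infty)$ such that $\varpi(\alpha)\geq\exp(-C\log^2\alpha)$ for large $\alpha.$ Under the prior $\Pi,$ the smoothing parameter $\alpha$ has density $\varpi,$ and independently $e^{x_1}$ has the inverse Gamma law $\operatorname{IG}(a,a).$ Given these, the increments $(Dx)_i$ are independent with density $c(\alpha)e^{-\alpha\psi},$ where $c(\alpha)$ is the normalising constant. Finally, $s^2=e^{x_i}$ on $(t_{i-1},t_i].$
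\end{defin}

\begin{rem}
In the IGMC prior with equal shape parameters, which is the default in \cite{gmss19}, the ratio of consecutive values of $s^2$ is a ratio of two independent Gamma variables with shape $\alpha.$ With one observation per bin this is Definition \ref{prior} for $\psi(d)=2\log\cosh(d/2).$ The inverse Gamma and log-normal hyperpriors of \cite{gmss19,gmss23} are both admissible. The choice $\psi(d)=d^2/4$ gives the Gaussian random walk for the log-variance, cf.\ \cite{harvey94}. \qed
\end{rem}

Write $f(t)=\log s_0^2(t).$ The first of our two assumptions is in force throughout.

\begin{assump}
\label{standing}
\leavevmode
\begin{enumerate}[(a)]
\item The drift $b$ is progressively measurable and has bounded paths.
\item The process $s_0$ is adapted. For some $\beta\in(0,1],$ almost all its paths are strictly positive, non-constant and H\"older continuous of order $\beta.$
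\end{enumerate}
\end{assump}

\begin{assump}
\label{hurst}
One of the following holds, and $\Theta=\int_0^1|\gamma_t|^2dt>0$ a.s.
\begin{enumerate}[(a)]
\item $H\in(0,1)$ and $f(t)=F(V_t),$ where
\begin{equation*}
V_t=U_t+c_H\int_0^t(t-r)^{H-1/2}\,\nu_r\cdot dB_r,\qquad c_H=\frac{\sqrt{\Gamma(2H+1)\sin\pi H}}{\Gamma(H+1/2)}.
\end{equation*}
Here $B$ is a finite-dimensional $(\mathcal F_t)$-Brownian motion with first coordinate $W,$ the process $\nu$ is adapted and continuous, $U$ is adapted and H\"older continuous of a fixed order larger than $H,$ and $F$ is $C^1$ on an open interval that contains the path of $V.$ We set $\gamma_t=F'(V_t)\nu_t.$
\item $H=1,$ the paths of $f$ are $C^1,$ and $\gamma_t=f'(t).$
\end{enumerate}
\end{assump}

\begin{rem}
For $H=1/2,$ $\Theta$ is the quadratic variation of $\log s_0^2.$ This case includes the log-normal model, the Heston model under the Feller condition, and local volatility models $s_0(t)=\sigma(X_t).$ The case $H<1/2$ includes the rough Bergomi model of \cite{bayer16}, in which $|\gamma_t|$ is constant. The correlation between price and volatility is unrestricted. \qed
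\end{rem}

Fix $z>0.$ Let $C_n(t)$ be the equal-tailed credible interval for $s(t)$ of level $2\Phi(z)-1,$ and let $m_n(t)$ be the posterior median of $\log s^2(t).$ Put
\begin{equation*}
\ell_*=\Big(\frac{n^{2H}}{H\,\Gamma(2H+1)\,\Theta}\Big)^{1/(2H+1)},\qquad \tau^2(t)=\frac12+\frac{1-H}{2H}\,\frac{|\gamma_t|^2}{\Theta},
\end{equation*}
and note that $\int_0^1\tau^2(t)dt=1/(2H).$ The following is our main result.

\begin{thm}
\label{mainthm}
Let Assumptions \ref{standing} and \ref{hurst} hold, and let $t\in(0,1).$
\begin{enumerate}[(i)]
\item For every $\delta>0,$ $\Pi(|\sqrt\alpha/\ell_*-1|>\delta\,|\data)\convp0.$
\item The total variation distance between $N(0,1)$ and the posterior law of $\sqrt{\ell_*}\,(\log s^2(t)-m_n(t))$ tends to zero in probability. On the other hand, $\sqrt{\ell_*}\,(m_n(t)-\log s_0^2(t))$ converges stably to $\tau(t)Z,$ where $Z$ is standard normal and independent of $\mathcal F.$
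\item Let $p(t)=2\Phi(z/\tau(t))-1.$ Then $\pp(s_0(t)\in C_n(t))\to\ex\, p(t),$ and for every interval $J\subset[0,1],$
\begin{equation*}
\int_J\mathbf 1\{s_0(r)\in C_n(r)\}\,dr\convp\int_Jp(r)\,dr.
\end{equation*}
\end{enumerate}
\end{thm}

Part (i) suggests a correction. For even $n,$ let $\hat\alpha_n$ and $\hat\alpha_{n/2}$ be the posterior medians of $\alpha$ based on all observations and on every second observation. Put $r_n=\log_2(\hat\alpha_n/\hat\alpha_{n/2})$ and $\hat H=r_n/(4-2r_n),$ with $\hat H=1/2$ if $r_n\notin(0,2).$ Let $\widetilde C_n(t)$ be $C_n(t)$ dilated by the factor $(2\hat H)^{-1/2}$ about the posterior median, on the logarithmic scale.

\begin{cor}
\label{cor}
Let Assumptions \ref{standing} and \ref{hurst} hold.
\begin{enumerate}[(a)]
\item If $|\gamma_t|$ is constant in $t,$ or if $H=1,$ the limiting coverage is
\begin{equation*}
p(t)=2\Phi\big(z\sqrt{2H}\big)-1.
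\end{equation*}
\item If $H\geq1/2$ and $z=1.96,$ then $\int_0^1p(t)dt>0.94$ a.s., whatever $\gamma$ is.
\item We have $\hat H\convp H,$ and Theorem \ref{mainthm}(iii) holds for $\widetilde C_n(t)$ with $2H\tau^2$ in place of $\tau^2.$ In the situation of (a) the corrected intervals have exactly the nominal limiting coverage. For $z=1.96,$ any $H$ and any $\gamma,$ their limiting coverage across $[0,1]$ exceeds $0.91.$
\end{enumerate}
\end{cor}

\begin{rem}
For nominal $95\%$ intervals and $H=0.1,$ $0.25,$ $0.5$ and $1,$ the coverage in (a) is $61.9\%,$ $83.4\%,$ $95\%$ and $99.4\%,$ respectively. \qed
\end{rem}

The factor $2H$ is a special case of an identity that needs no scaling assumption. Define the vector $f=(f_1,\ldots,f_n)$ and the function $K$ by
\begin{equation*}
f_i=\log\Big(n\int_{t_{i-1}}^{t_i}s_0^2(t)dt\Big),\qquad K(\ell)=\min_{x\in\mathbb R^n}\big\{|x-f|^2+\ell^2|Dx|^2\big\}.
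\end{equation*}
The number $H_n(\ell)=\ell K'(\ell)/(2K(\ell))\in(0,1)$ measures the regularity of $f$ at the scale of $\ell$ observations. The reported and the actual squared error are
\begin{equation*}
\mathrm V_n(\alpha)=\sum_{i=1}^n\operatorname{Var}_\Pi(x_i|\alpha,\data),\qquad \mathrm R_n(\alpha)=\sum_{i=1}^n\big(\ex_\Pi[x_i|\alpha,\data]-f_i\big)^2.
\end{equation*}

\begin{thm}
\label{calib}
Let Assumption \ref{standing} hold with a deterministic $s_0.$ Then for every $\delta>0,$
\begin{equation*}
\Pi\Big(\Big|\frac{\mathrm R_n(\alpha)}{K(\sqrt\alpha)}-1\Big|+\Big|\frac{\mathrm V_n(\alpha)}{\mathrm R_n(\alpha)}-2H_n(\sqrt\alpha)\Big|>\delta\,\Big|\,\data\Big)\convp0.
\end{equation*}
\end{thm}

The proofs also give the contraction rate.

\begin{thm}
\label{rate}
Let Assumption \ref{standing} hold. Then for every sequence $M_n\to\infty,$
\begin{equation*}
\Pi\big(\|s-s_0\|_{L_2[0,1]}>M_nn^{-\beta/(2\beta+1)}\,\big|\,\data\big)\convp0.
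\end{equation*}
\end{thm}

\section{Discussion}
\label{discussion}

For semimartingale volatility, Theorem \ref{mainthm} justifies the IGMC bands in the sense intended by \cite{wahba83}. The prior ignores leverage and treats the volatility of volatility as constant. The intervals are then too short where $|\gamma_t|^2$ is above its average and too long elsewhere, but across the path less than one percentage point is lost. For rough volatility the conclusion is different. The posterior still contracts at the rate $n^{-\beta/(2\beta+1)}$ for every $\beta<H,$ yet at the value $H\approx0.1$ reported by \cite{gatheral18} the intervals have less than half the width they need.

The closest earlier result is Corollary 4 of \cite{sniekers15}, on Gaussian regression with a scaled Gaussian prior such as Brownian motion. It shows that for polished tail functions the intervals cover at a prescribed fraction of the design points, once they are enlarged by a sufficiently large constant. From that paper and from \cite{szabo15} we take the idea of locating the smoothing parameter through a noise-free version of the marginal likelihood; see also \cite{serra17}. \cite{yang17} compute pointwise coverage in Gaussian regression with deterministic tuning, and \cite{naslidnyk23} compare the orders of posterior variance and error in noise-free interpolation. In all these works the posterior is conjugate given the hyperparameters, and the truth does not depend on the noise. Neither is the case here.

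The posterior mode of $s^2$ turns out to be close to a kernel estimator with the two-sided exponential kernel. Such estimators, their limit laws and the optimality of this kernel for $H=1/2$ are studied in \cite{foster96} and \cite{figueroa20}. The passage from an average variance to an average coverage by a concave majorant, used in Corollary \ref{cor}, appears in \cite{armstrong22}. We claim only consistency for $\hat H$; rate-optimal estimators are given in \cite{chong24}. The rate in Theorem \ref{rate} is the usual minimax rate, cf.\ \cite{hoffmann97}. It carries no logarithmic factor, and the prior does not depend on $\beta.$

We comment briefly on the proof. Asymptotic equivalence with white noise requires smoothness above $1/2,$ see \cite{grama98} and \cite{brown98}, which excludes the cases of most interest. Bounds for the Laplace approximation such as those of \cite{spokoiny23} require an effective dimension $o(n^{1/3}),$ whereas ours is of order $n^{1/(2H+1)}.$ We use instead that, given $\alpha,$ the posterior is log-concave and its mode obeys a maximum principle. This gives control in the maximum norm for any positive H\"older exponent.

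Our results concern pointwise intervals and a fixed law of $(b,s_0).$ Simultaneous bands, coarser bins, jumps, microstructure noise and the parametric case of constant volatility are not treated.

\section{Proofs of the theorems}
\label{proof}

We always write $\ell=\sqrt\alpha,$ and we set
\begin{gather*}
Z_i=\sqrt n(W_{t_i}-W_{t_{i-1}}),\quad \zeta_i=Z_i^2-1,\quad v_i=e^{f_i},\quad\eta_i=y_i-v_i,\\
L=D^\top D,\quad G=G_\ell=(I+\ell^2L)^{-1},\quad |u|_\ell^2=|u|^2+\ell^2|Du|^2=\ip{u}{G^{-1}u},\\
\phi(u)=e^{-u}-1+u,\quad \Psi(\ell)=K(\ell)+n/\ell,\\
\kappa=\beta/100,\quad\varepsilon=\kappa\beta/10,\quad I_n=[n^\kappa,n^{1-\kappa}].
\end{gather*}
The minimum that defines $K$ is attained at $Gf,$ and $K=\ip{f}{(I-G)f}.$ Also,
\begin{equation}
\label{dG}
\ell\,\partial_\ell G=-2G(I-G),\qquad |(I-G)f|^2=K-\tfrac12\ell K'.
\end{equation}
Given $\alpha,$ the posterior density of $x$ is proportional to $\exp(-\en_\alpha/2),$ where
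\begin{equation*}
\en_\alpha(x)=\sum_{i=1}^n(x_i+y_ie^{-x_i})+2a(x_1+e^{-x_1})+2\alpha\sum_{i=1}^{n-1}\psi((Dx)_i).
\end{equation*}
All $y_i$ are a.s.\ positive by Lemma \ref{noise}, so $\en_\alpha$ is strictly convex and has a unique minimiser $\hat x=\hat x_\ell.$ The posterior density of $\alpha$ is proportional to $M(\alpha)\varpi(\alpha),$ where $M(\alpha)=c(\alpha)^{n-1}\int\exp(-\en_\alpha(x)/2)dx.$

By truncating $b$ and stopping $f,$ we may assume that $|b|,$ $|f|$ and the $\beta$-H\"older seminorm of $f$ are bounded by a constant. This changes the model only on an event of arbitrarily small probability, and non-constancy will be used only outside that event. Unless stated otherwise, estimates of random quantities hold with probability tending to one, uniformly in $\ell\in I_n$ and in the index $i.$ When the localisation is removed they remain true with constants of order $O_\pp(1).$

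We expand $\en_\alpha$ around a predictable approximation $g$ of $f.$ Choose a deterministic $\ell_0$ with $[\ell_0,2\ell_0]\subset I_n.$ Take either
\begin{equation}
\label{movav}
g_i=\frac1{\ell_0}\sum_{j=1}^{\ell_0}f(t_{(i-j)\vee0}),
\end{equation}
with $\ell_0$ an integer, or, if $s_0$ is deterministic, $g=G_{\ell_0}f.$ In both cases $g_i$ is $\mathcal F_{t_{i-1}}$-measurable and $|g-f|_\infty\lesssim n^{-\kappa\beta}.$ Put
\begin{gather*}
N=n/\ell_0+|g-f|^2+\ell_0^2|Dg|^2,\qquad T(\ell)=\ip{\zeta}{G_\ell f-g},\qquad\xi_i=\eta_ie^{-g_i},\\
A_n=\sum_{i=1}^n(f_i+1+\xi_i),\qquad\mathcal L(\ell)=-4\log M(\ell^2)-2A_n.
\end{gather*}
The posterior density of $\alpha$ is thus proportional to $e^{-\mathcal L/4}\varpi.$ The central estimate, proved in Lemma \ref{expansion}, is
\begin{equation}
\label{key}
\mathcal L=\Psi-2T+o(\Psi+N),\qquad |T|\lesssim\sqrt{N(\Psi+N)}.
\end{equation}

\begin{prop}
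\label{loc}
If $N=o_\pp(n^{1-4\kappa}),$ then $\Pi(\ell\in I_n,\ \Psi(\ell)\leq CN\,|\data)\convp1$ for a sufficiently large $C.$
\end{prop}

\begin{proof}
By \eqref{key}, $\Psi/2-CN\leq\mathcal L\leq2\Psi+CN$ on $I_n.$ On $[\ell_0,2\ell_0]$ we have $\Psi\leq4N.$ This interval has prior mass at least $\exp(-C\log^2n),$ and $N\geq n^\kappa.$ Hence $\int e^{-\mathcal L/4}\varpi\geq e^{-CN}.$ It follows that the set of $\ell\in I_n$ with $\Psi>C'N$ has vanishing posterior mass if $C'$ is large. By Lemma \ref{small} so does $\{\ell<n^\kappa\}.$

For $\ell\geq\ell_1=n^{1-\kappa},$ Lemma \ref{large} gives $\mathcal L(\ell)\geq K(\ell_1)/2-CN.$ By Lemma \ref{smoother}(d), $K(\ell_1)\geq cn^{-2\kappa}\sum_i(f_i-\bar f)^2,$ where $\bar f$ is the average of the $f_i.$ As the path is non-constant, $n^{-1}\sum_i(f_i-\bar f)^2$ has a positive limit. Therefore $K(\ell_1)/N\to\infty$ in probability, and $\{\ell>\ell_1\}$ is negligible too.
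\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
By \eqref{tangent} in the Appendix and Kolmogorov's criterion we may take $\beta=3H/4.$ Use \eqref{movav} with $\ell_0=\lceil n^{2H/(2H+1)}\rceil,$ and write $N_0=n/\ell_0$ and $\ell=u\ell_0.$ By Lemma \ref{limits}(a), $N=O_\pp(N_0),$ so Proposition \ref{loc} applies. The bound $n/\ell\leq CN$ keeps $u$ away from zero. The bound $K(\ell)\leq CN,$ the monotonicity of $K$ and Lemma \ref{limits}(a) keep it away from infinity. Thus the posterior of $u$ is tight in probability. By \eqref{key} and the same lemma,
\begin{equation*}
\frac{\mathcal L(u\ell_0)}{N_0}\convp\frac12\Gamma(2H+1)\Theta u^{2H}+\frac1u
\end{equation*}
locally uniformly on $(0,\infty).$ The limit has the unique minimiser
\begin{equation*}
u_*=(H\Gamma(2H+1)\Theta)^{-1/(2H+1)},
\end{equation*}
and every fixed interval of values of $u$ has prior mass $\exp(-o(N_0)).$ Since $u_*\ell_0\sim\ell_*,$ this proves (i).

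Let $i=\lceil nt\rceil$ and $e_n(t,u)=\sqrt{u\ell_0}\,(\log(G_{u\ell_0}y)_i-f(t)).$ For $u$ in a compact set, the error $\omega_\ell^2$ in Lemma \ref{mode} is $o(\ell^{-1/2}),$ and $2G_{ii}\sim1/\ell.$ By Lemmas \ref{mode} and \ref{laplace}, the posterior law of $x_i$ given $\alpha$ is therefore within $o_\pp(1)$ of $N(\log(G_\ell y)_i,1/\ell)$ in total variation. By (i) and the equicontinuity in Lemma \ref{limits}(b), the marginal posterior law of $x_i$ is within $o_\pp(1)$ of the same normal law with $\ell=u_*\ell_0.$ This gives the first claim of (ii), and also
\begin{equation*}
\sqrt{\ell_*}\,(m_n(t)-f(t))=e_n(t,u_*)+o_\pp(1).
\end{equation*}
Stable convergence and equicontinuity allow us to substitute the $\mathcal F$-measurable value $u_*$ in Lemma \ref{limits}(b), by first rounding it to a finite grid. Hence for $t\neq t'$ the pair $(e_n(t,u_*),e_n(t',u_*))$ converges stably to $(\tau(t)Z,\tau(t')Z'),$ where $Z,Z'$ are standard normal and $Z,Z',\mathcal F$ are independent. This completes (ii).

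On the logarithmic scale the endpoints of $C_n(t)$ are $m_n(t)\pm(z+o_\pp(1))\ell_*^{-1/2}.$ So $\iota_n(t)=\mathbf 1\{s_0(t)\in C_n(t)\}$ equals $\mathbf 1\{|e_n(t,u_*)|\leq z\}$ with probability tending to one. Stable convergence yields $\ex\,\iota_n(t)\to\ex\,p(t)$ and
\begin{equation*}
\ex\big[(\iota_n(t)-p(t))(\iota_n(t')-p(t'))\big]\to0,\qquad t\neq t'.
\end{equation*}
Integrating over $J\times J,$ we find that $\int_J(\iota_n-p)\to0$ in $L_2(\pp).$ This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In (a) we have $\tau^2\equiv1/(2H).$ For (b), let $q(w)=2-2\Phi(z/\sqrt w),$ so that $1-p=q(\tau^2).$ The function $q$ is convex on $[0,z^2/3]$ and concave afterwards. A tangent at a point $w_1>z^2/3$ therefore majorises $q$ on $[w_0,\infty),$ where $w_0<z^2/3,$ as soon as it does so at $w_0.$ For $z=1.96$ the tangent at $2$ is, to five decimals, $0.16577+0.10581(w-2).$ At $w=1/2$ it exceeds $0.007,$ whereas $q(1/2)<0.006.$ At $w=1$ it is below $0.06.$ Since $\tau^2\geq1/2$ and $\int\tau^2\leq1,$ we get $\int q(\tau^2)<0.06.$

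For (c), Theorem \ref{mainthm}(i) gives $r_n\convp4H/(2H+1),$ and so $\hat H\convp H.$ The proof of (iii) then applies with $z/\sqrt{2H}$ in place of $z.$ Finally, $\int2H\tau^2=1,$ and the tangent to $q$ at $11/4,$ which is $0.2372+0.0853(w-11/4)$ to four decimals, is positive at $0$ and below $0.09$ at $1.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{calib}]
Let $\ell_0$ minimise $\Psi$ over $I_n$ and let $g=G_{\ell_0}f,$ so that $N=\Psi(\ell_0).$ By Lemma \ref{smoother}(b,d), $\ell^2/n\lesssim K(\ell)\lesssim n(\ell/n)^{2\beta}.$ Hence $N\lesssim n^{1/(2\beta+1)},$ and every $\ell\in I_n$ with $\Psi(\ell)\leq2N$ satisfies $[\ell/3,3\ell]\subset I_n$ for large $n.$ In particular, $\ell_0$ is admissible and Proposition \ref{loc} applies.

We have $T(\ell_0)=0.$ By \eqref{dG}, the first two derivatives of $T$ with respect to $\log\ell$ have $L_2(\pp)$-norm at most $CK(\ell)^{1/2}.$ After division by $K^{1/2},$ their absolute values thus have integrals of order $O_\pp(\log n)$ over $I_n$ against $d\ell/\ell.$ Since $K(\ell')\leq\Psi(\ell)$ for $\ell'$ between $\ell_0$ and $\ell,$ we obtain
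\begin{equation*}
|T(\ell)|+|\ell T'(\ell)|\leq O_\pp(\log n)\Psi(\ell)^{1/2}=o(\Psi(\ell)).
\end{equation*}
So $\mathcal L=(1+o(1))\Psi$ by \eqref{key}. As $\Psi(e^r\ell)\leq e^{2|r|}\Psi(\ell),$ the posterior concentrates on $\{\ell\in I_n:\Psi(\ell)\leq(1+\delta_n)N\}$ for some $\delta_n\to0.$

The second derivative of $\Psi$ with respect to $\log\ell$ is at most $4\Psi$ in absolute value. At a near-minimiser Taylor's formula therefore gives $|\ell\Psi'|\lesssim\sqrt{\delta_n}N,$ that is,
\begin{equation}
\label{foc}
n/\ell=\ell K'(\ell)+o(N).
\end{equation}
Since $\ell K'\leq2K,$ it follows that $N\lesssim K(\ell).$ By Lemmas \ref{smoother} and \ref{laplace}, $\mathrm V_n\sim2\tr G\sim n/\ell.$ By Lemmas \ref{laplace} and \ref{expansion}, the conditional posterior mean is within $o(\sqrt N)$ of $G(f+\zeta).$ Using \eqref{dG}, Lemma \ref{noise} and \eqref{foc}, we conclude that
\begin{align*}
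\mathrm R_n&=|(I-G)f|^2+|G\zeta|^2+\ell T'+o(N)\\
&=K-\tfrac12\ell K'+\tfrac12n/\ell+o(N)=(1+o(1))K.
\end{align*}
Together with \eqref{foc} this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Use \eqref{movav} with $\ell_0=\lceil n^{2\beta/(2\beta+1)}\rceil,$ so that $N\lesssim n^{1/(2\beta+1)}.$ By Proposition \ref{loc} we need only consider $\ell\in I_n$ with $\Psi(\ell)\lesssim N.$ For these, Lemma \ref{expansion} gives $|\hat x-f|^2\lesssim N,$ and Lemma \ref{laplace} gives $\ex_\Pi[|x-\hat x|^2|\alpha,\data]\lesssim n/\ell\lesssim N.$ By Lemmas \ref{mode} and \ref{laplace}, $|x-f|_\infty\leq1$ with posterior probability tending to one. On this event $\|s-s_0\|_{L_2[0,1]}^2\lesssim|x-f|^2/n+n^{-2\beta},$ and Markov's inequality finishes the proof.
\end{proof}

\appendix
\section*{Appendix}

We keep the notation and conventions of Section \ref{proof}. In addition, let
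\begin{equation*}
\sn{u}_\ell=|u|_\infty+\ell|Du|_\infty,\qquad |u|_*=\max_J|J|^{-1/2}\Big|\sum_{i\in J}u_i\Big|,\qquad\omega_\ell=(\ell/n)^\beta+n^\varepsilon\ell^{-1/2},
\end{equation*}
where $J$ runs over the intervals in $\{1,\ldots,n\}.$ Note that $\omega_\ell\to0$ uniformly on $I_n.$ We write $\mathbf e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. Vectors are extended to $\mathbb Z$ by reflection, so that $u_{1-i}=u_i=u_{i+2n}.$

\begin{lemma}
\label{smoother}
Let $1\leq\ell\leq n.$
\begin{enumerate}[(a)]
\item We have $(Gu)_i=\sum_{j\in\mathbb Z}k_ju_{i+j},$ where $k_j=(1+4\ell^2)^{-1/2}q^{|j|}$ and $q\in(0,1)$ solves $\ell^2(1-q)^2=q.$ The matrix $G$ is symmetric and stochastic, and $G_{ii}\lesssim1/\ell.$ If $\ell\in I_n$ and $i/n\to t\in(0,1),$ then $2G_{ii}\sim1/\ell.$
\item We have $\sn{Gu}_\ell\lesssim|u|_*\ell^{-1/2},$ $\ip{u}{Gu}\lesssim|u|_*^2n/\ell$ and $\sn{G\mathbf e_1}_\ell\lesssim1/\ell.$ For $u=f$ and for $u=v,$ $|Gu-u|_\infty+\ell|DGu|_\infty\lesssim(\ell/n)^\beta.$
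\item Uniformly in $\ell\in I_n$ and $r\in[1/2,2],$ $\tr G\sim n/(2\ell),$ $\tr G^2\sim n/(4\ell)$ and
\begin{equation*}
\log\det(rI+\ell^2L)=(n-1)\log\ell^2+(\sqrt r+o(1))\,n/\ell.
\end{equation*}
\item We have $K(\ell)\geq c(\ell/n)^2\sum_i(f_i-\bar f)^2.$
\end{enumerate}
\end{lemma}

\begin{proof}
On reflected sequences $(Lu)_i=2u_i-u_{i-1}-u_{i+1}.$ One checks that $k_j+\ell^2(2k_j-k_{j-1}-k_{j+1})=\mathbf 1\{j=0\},$ and this gives (a).

A sum of $m$ consecutive terms of the extended sequence is at most $C|u|_*(\sqrt\ell+m/\sqrt\ell)$ in absolute value. Moreover, $\sum_j(1+|j|/\ell)(|(Dk)_j|+\ell|(D^2k)_j|)\lesssim1/\ell.$ Summation by parts gives the first bound in (b), and the second follows since $\ip{u}{Gu}=|Gu|_\ell^2.$ The other two follow from $k_j+\ell|(Dk)_j|\lesssim\ell^{-1}e^{-c|j|/\ell},$ $\sum_jk_j=1$ and $\sum_j(Dk)_j=0.$

The eigenvalues of $L$ are $\lambda_j=4\sin^2(\pi j/(2n)),$ $0\leq j<n,$ and $\prod_{j\geq1}\lambda_j=n.$ Part (c) follows on comparing monotone sums with integrals, since the integrals of $(1+w^2)^{-1},$ $(1+w^2)^{-2}$ and $\log(1+r/w^2)$ over $(0,\infty)$ are $\pi/2,$ $\pi/4$ and $\pi\sqrt r.$ Part (d) follows from $\lambda_1\geq4/n^2.$
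\end{proof}

\begin{lemma}
\label{noise}
We have $\ex\log^2y_i\lesssim1.$ Furthermore,
\begin{gather*}
|\eta|_*+|\zeta|_*\leq n^\varepsilon,\qquad\max_i|y_i/v_i-Z_i^2|=o(1),\\
\ip{\zeta}{G\zeta}\sim n/\ell,\qquad|G\zeta|^2\sim n/(2\ell),\qquad\ip{\xi-\zeta}{G(\xi-\zeta)}=o(n/\ell).
\end{gather*}
\end{lemma}

\begin{proof}
Write $\eta=\eta^0+\eta^1,$ where the variables $\eta_i^0=n(\int_{t_{i-1}}^{t_i}s_0dW)^2-v_i$ are martingale differences. By the Burkholder--Davis--Gundy inequality, for every $q\geq2,$
\begin{equation}
\label{eta}
\|\eta_i^1\|_q\lesssim n^{-1/2},\qquad\|\eta_i^0-s_0^2(t_{i-1})\zeta_i\|_q\lesssim n^{-\beta}.
\end{equation}
This gives the claim on $y_i/v_i,$ as well as $|\eta^1|_*\leq|\eta^1|=O_\pp(1).$ If the $u_i$ are martingale differences with $\|u_i\|_q\leq C_q\sigma$ for all $q,$ then Burkholder's inequality and a union bound over intervals give $|u|_*=o_\pp(n^\varepsilon\sigma).$ We apply this to $\eta^0$ and $\zeta$ with $\sigma=1,$ and to $\eta^0e^{-g}-\zeta$ with $\sigma=n^{-\kappa\beta}.$ Together with Lemma \ref{smoother}(b) and $\ip{u}{Gu}\le|u|^2,$ this proves the claims on $|\eta|_*,$ $|\zeta|_*$ and $\xi-\zeta.$

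For $j=1,2$ the form $\ip{\zeta}{G^j\zeta}$ has mean $2\tr G^j$ and variance $O(n/\ell),$ and it is monotone in $\ell.$ Chebyshev's inequality on a geometric grid with ratio $1+1/\log n$ gives the two uniform equivalences.

For the first claim it suffices to show that $\pp(y_i\leq r^2)\lesssim r^c$ for $r\le1.$ By Girsanov's theorem and the Cauchy--Schwarz inequality we may take $b=0.$ Let $\sigma_-\leq s_0^2\leq\sigma_+$ and $\vartheta=\sigma_-/(2\sigma_+),$ and put $Y_t=\sqrt n(X_{t_{i-1}+t/n}-X_{t_{i-1}}).$ By It\^o's formula,
\begin{equation*}
(1-t+r^2)^{-\vartheta}\exp\Big(-\frac{Y_t^2}{2\sigma_+(1-t+r^2)}\Big),\qquad t\in[0,1],
\end{equation*}
is a supermartingale. Its initial value is at most one, so $\pp(Y_1^2\leq r^2)\lesssim r^{2\vartheta}.$
\end{proof}

\begin{lemma}
\label{mode}
We have $|e^{\hat x}-Gy|_\infty\lesssim\omega_\ell^2,$ $|\hat x-f|_\infty\lesssim\omega_\ell$ and $|D\hat x|_\infty\lesssim1/\ell.$
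\end{lemma}

\begin{proof}
With $d=Dx$ and $d_0=d_n=0,$
\begin{equation}
\label{grad}
\partial_i\en_\alpha(x)=1-y_ie^{-x_i}+2a(1-e^{-x_1})\mathbf 1\{i=1\}+2\alpha(\psi'(d_{i-1})-\psi'(d_i)).
\end{equation}
For a constant $A$ define $\theta^\pm=G(y\pm A\omega_\ell^2\mathbf 1\pm A\mathbf e_1).$ By Lemmas \ref{smoother} and \ref{noise}, for large $n$ we have $|\theta^\pm-v|_\infty+\ell|D\theta^\pm|_\infty\leq C\omega_\ell,$ with $C$ independent of $A.$ So $x^\pm=\log\theta^\pm$ is well defined, and its increments $d_i^\pm$ are $O(\omega_\ell/\ell).$ Observe that
\begin{equation*}
\alpha\frac{(L\theta^\pm)_i}{\theta_i^\pm}=\alpha\big(2-e^{-d^\pm_{i-1}}-e^{d^\pm_i}\big)=2\alpha(\psi'(d^\pm_{i-1})-\psi'(d^\pm_i))+O(\omega_\ell^2).
\end{equation*}
Dividing the equation $\theta^\pm+\alpha L\theta^\pm=y\pm A\omega_\ell^2\mathbf 1\pm A\mathbf e_1$ by $\theta^\pm,$ we obtain
\begin{equation*}
\partial_i\en_\alpha(x^\pm)=\big(\pm A/\theta_i^\pm+O(1)\big)\big(\omega_\ell^2+\mathbf 1\{i=1\}\big).
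\end{equation*}
For $A$ large this is positive at $x^+$ and negative at $x^-,$ for all $i.$ If $\hat x-x^+$ had a positive maximum at $i,$ then \eqref{grad} and the monotonicity of $\psi'$ would give $0=\partial_i\en_\alpha(\hat x)\geq\partial_i\en_\alpha(x^+)>0.$ Hence $\hat x\leq x^+,$ and likewise $\hat x\geq x^-.$ As $|\theta^+-\theta^-|_\infty\lesssim\omega_\ell^2,$ the first two claims follow.

Let $\hat d=D\hat x,$ and consider any block of $\lfloor\ell\rfloor$ consecutive indices. The $y_i$ have sum $O(\ell)$ on the block, so by \eqref{grad} the oscillation of $\psi'(\hat d_i)$ on it is $O(1/\ell).$ Since $\hat x$ is bounded, the block contains an index with $\hat d_i\leq C/\ell$ and one with $\hat d_i\geq-C/\ell.$ Thus $|\psi'(\hat d_i)|\lesssim1/\ell$ on the whole block. The last claim follows because $\psi'$ is monotone and $\psi''(0)>0.$
\end{proof}

\begin{lemma}
\label{laplace}
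Let $\mu$ be the posterior law of $u=x-\hat x$ given $\alpha.$ Then $\mu(|u|_\infty\leq n^\varepsilon\ell^{-1/2})\to1.$ The law of $u_i/\sqrt{2G_{ii}}$ under $\mu$ converges to $N(0,1)$ in total variation and in its first two moments. Finally,
\begin{equation}
\label{lap}
-2\log M(\alpha)=\en_\alpha(\hat x)+(1+o(1))\,n/\ell.
\end{equation}
\end{lemma}

\begin{proof}
The density of $\mu$ is proportional to $e^{-E/2},$ where
\begin{gather*}
E(u)=\sum_iw_i\phi(u_i)+\alpha\sum_i\chi_i((Du)_i),\qquad w_i=(y_i+2a\mathbf 1\{i=1\})e^{-\hat x_i},\\
\chi_i(d)=2\big(\psi(\hat d_i+d)-\psi(\hat d_i)-\psi'(\hat d_i)d\big).
\end{gather*}
Put $r_1=n^\varepsilon\ell^{-1/2},$ $r_2=n^\varepsilon/\ell$ and $\mathcal C=\{u:|u|_\infty\leq r_1,\ |Du|_\infty\leq r_2\}.$ Modify $\phi$ outside $[-2r_1,2r_1]$ and $\chi_i$ outside $[-2r_2,2r_2]$ by continuing their second derivatives as constants, and mark the modified objects with a tilde. Then $\tilde E=E$ on $2\mathcal C.$ We have $\tilde\phi''=1+O(r_1)$ everywhere, and also $\tilde\chi_i''=1+O(r_2^2),$ by Lemma \ref{mode} and because $\psi'''(0)=0.$ We first analyse $\tilde\mu$ and then return to $\mu.$

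\emph{Step 1: the Hessian.} Let $m=n^{4\varepsilon}.$ For every vector $u,$ Lemmas \ref{smoother} and \ref{noise} give
\begin{equation*}
|\ip{\zeta}{u^2}|=|\ip{G_m\zeta}{u^2}+m^2\ip{DG_m\zeta}{D(u^2)}|\lesssim\sn{G_m\zeta}_m|u|_m^2\lesssim n^{-\varepsilon}|u|_m^2,
\end{equation*}
and $u_1^2\lesssim|u|_m^2/m.$ Since $y_ie^{-\hat x_i}=(1+o(1))y_i/v_i$ and $y_i/v_i=1+\zeta_i+o(1),$ it follows that $\sum_iw_iu_i^2=(1+o(1))|u|^2+O(n^{8\varepsilon})|Du|^2.$ Hence, at every point of $\mathbb R^n,$
\begin{equation}
\label{hess}
\ip{u}{\nabla^2\tilde E\,u}=(1+o(1))|u|^2+(\alpha+O(n^{8\varepsilon}))|Du|^2=(1+o(1))|u|_\ell^2.
\end{equation}
The same estimate holds for the matrix $P=\diag(w)+\alpha L.$

Under a density $e^{-V}$ with $\nabla^2V\geq\Sigma^{-1},$ a linear form $\ip{e}{u}$ is sub-Gaussian about its mean with variance proxy $\ip{e}{\Sigma e}$; see Chapter 5 of \cite{bgl14}. Under $\tilde\mu$ the variables $u_i$ and $(Du)_i$ thus have variance proxies $O(1/\ell)$ and $O(1/\ell^2).$

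\emph{Step 2: the mean.} Let $\bar u$ be the mean of $\tilde\mu.$ The identity $\int\nabla\tilde E\,d\tilde\mu=0$ reads
\begin{equation}
\label{meaneq}
\diag(w)(\bar u+e)+\alpha D^\top(D\bar u+e')=0,
\end{equation}
where $|e|_\infty\lesssim r_1(|\bar u|_\infty+\ell^{-1/2})$ and $|e'|_\infty\lesssim r_2^2(|D\bar u|_\infty+1/\ell).$ The matrix $P$ is positive definite with non-positive off-diagonal entries, so $P^{-1}$ has non-negative entries. As $P\mathbf 1=w,$ the matrix $P^{-1}\diag(w)$ is stochastic. The vector $p=P^{-1}\mathbf e_i$ satisfies $\alpha(Dp)_j=\sum_{j'\leq j}w_{j'}p_{j'}\geq0$ for $j<i,$ and similarly $(Dp)_j\leq0$ for $j\geq i.$ Thus $\sum_j|(Dp)_j|\leq2p_i\lesssim1/\ell.$ Solving \eqref{meaneq} for $\bar u$ now gives $|\bar u|_\infty\lesssim|e|_\infty+\ell|e'|_\infty.$

On a block of $\lfloor\ell\rfloor$ indices the oscillation of $D\bar u+e'$ is $O((|\bar u|_\infty+|e|_\infty)/\ell)$ by \eqref{meaneq}, and its average is $O(|\bar u|_\infty/\ell+|e'|_\infty).$ Consequently
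\begin{equation*}
\sn{\bar u}_\ell\lesssim|e|_\infty+\ell|e'|_\infty\lesssim r_1(\sn{\bar u}_\ell+\ell^{-1/2})+r_2^2(\sn{\bar u}_\ell+1),
\end{equation*}
so that $\sn{\bar u}_\ell=o(\ell^{-1/2}).$ By Step 1 and a union bound, $\tilde\mu(\mathcal C^c)\leq\exp(-cn^{2\varepsilon}).$

\emph{Step 3: return to $\mu.$} Marginals of log-concave functions are log-concave \citep{prekopa73}, so $t\mapsto\log\mu(t\mathcal C)$ is concave. Since $\mu(2\mathcal C)/\mu(\mathcal C)=\tilde\mu(2\mathcal C)/\tilde\mu(\mathcal C)\leq1/\tilde\mu(\mathcal C),$ we get
\begin{equation*}
\mu(n^2\mathcal C)\leq\mu(\mathcal C)\,\tilde\mu(\mathcal C)^{-n^2}=(1+o(1))\mu(\mathcal C).
\end{equation*}
On the boundary of $\mathcal C$ we have $E\geq|u|_\ell^2/4\geq cn^{2\varepsilon}\geq1.$ By convexity, $E\geq n^2$ outside $n^2\mathcal C.$ Convexity and integration by parts also give $\int E\,d\mu\leq\int\ip{u}{\nabla E}d\mu=2n.$ Hence $\mu(n^2\mathcal C)\geq1-2/n,$ and $\mu(\mathcal C)\to1.$ It follows that $\mu$ and $\tilde\mu$ merge in total variation, and that their normalising constants are asymptotically equivalent.

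\emph{Step 4: the marginals.} Write $u=tG\mathbf e_i/G_{ii}+u'$ with $t=u_i$ and $u_i'=0.$ Then $|u|_\ell^2=t^2/G_{ii}+|u'|_\ell^2.$ By \eqref{hess} there is $\delta_n\to0$ such that $\tilde E/2-(1-\delta_n)t^2/(4G_{ii})$ is jointly convex and $\tilde E/2-(1+\delta_n)t^2/(4G_{ii})$ is concave in $t.$ Integrate out $u',$ using Pr\'ekopa's theorem for the first function and H\"older's inequality for the second. This shows that minus the log-density of $u_i/\sqrt{2G_{ii}}$ under $\tilde\mu$ has second derivative in $[1-\delta_n,1+\delta_n].$ The mean tends to zero by Step 2, so the law converges to $N(0,1)$ in total variation. By Step 3 the same holds under $\mu.$ The marginals of $\mu$ are log-concave, and convergence of log-concave densities entails convergence of all moments; see Proposition 2 of \cite{cule10}.

\emph{Step 5: the integral.} By \eqref{hess}, $\int e^{-\tilde E/2}$ lies between two numbers of the form $(4\pi)^{n/2}\det(rI+\alpha'L)^{-1/2},$ with $r=1+o(1)$ and $\alpha'=\alpha+O(n^{8\varepsilon}).$ Laplace's method gives $c(\alpha)=(\alpha/(4\pi))^{1/2}(1+O(1/\alpha)).$ Since $n^{1+8\varepsilon}/\alpha=o(n/\ell),$ Lemma \ref{smoother}(c) yields \eqref{lap}.
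\end{proof}

\begin{lemma}
\label{expansion}
The relations \eqref{key} hold. Moreover, $|\hat x-G(f+\zeta)|_\ell^2=o(\Psi+N)$ and $|\hat x-f|^2\lesssim\Psi+N.$
\end{lemma}

\begin{proof}
Let $S(x)=|x-f|^2+\ell^2|Dx|^2=K+|x-Gf|_\ell^2,$ and let $x$ be either $\hat x$ or $x^*=G(f+\zeta).$ In both cases $|x-f|_\infty,$ $|x-g|_\infty$ and $|Dx|_\infty$ tend to zero. Substituting $y=v+\eta$ in the definition of $\en_\alpha,$ we find
\begin{equation*}
\en_\alpha(x)=A_n+\sum_i\phi(x_i-f_i)+2\alpha\sum_i\psi((Dx)_i)-\ip{\xi}{x-g}+\ip{\xi}{\phi(x-g)}+O(1).
\end{equation*}
The two sums add up to $(1+o(1))S(x)/2.$ Let $m=\ell\wedge\ell_0.$ Then
\begin{equation*}
|x-g|_m^2\leq2S(x)+2N,\qquad|\phi(x-g)|_m=o(|x-g|_m),\qquad n/m\leq n/\ell+N.
\end{equation*}
By the inequality $\ip{u}{u'}^2\leq\ip{u}{G_mu}|u'|_m^2$ and Lemma \ref{noise}, both $\ip{\xi-\zeta}{x-g}$ and $\ip{\xi}{\phi(x-g)}$ are $o(S(x)+n/\ell+N).$ Completing the square, we obtain
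\begin{equation}
\label{quad}
\en_\alpha(x)=A_n+\tfrac12K-T-\tfrac12\ip{\zeta}{G\zeta}+\tfrac12|x-x^*|_\ell^2+o(S(x)+n/\ell+N).
\end{equation}
Here $S(x^*)=K+\ip{\zeta}{G\zeta}\sim\Psi$ and $S(\hat x)\leq2S(x^*)+2|\hat x-x^*|_\ell^2.$ The inequality $\en_\alpha(\hat x)\leq\en_\alpha(x^*)$ therefore gives both claims on $\hat x.$ Combining \eqref{quad} with \eqref{lap} gives the first relation in \eqref{key}.

In the same way, $T^2\leq\ip{\zeta}{G_m\zeta}|Gf-g|_m^2\lesssim(n/m)(K+N).$ If $\ell\leq\ell_0,$ then $K\leq N$ and $n/m\leq\Psi.$ If $\ell>\ell_0,$ then $n/m\leq N.$ This gives the second relation.
\end{proof}

\begin{lemma}
\label{large}
For all $\ell\geq\ell_1=n^{1-\kappa}$ we have $\mathcal L(\ell)\geq\mathcal L(\ell_1)-Cn^\kappa.$
\end{lemma}

\begin{proof}
Let $\hat x,\hat d,w,\chi_i$ and $r_2$ refer to $\alpha_1=\ell_1^2,$ and let $\Lambda$ be the part of $\en_\alpha$ that does not involve $\alpha.$ Since $\nabla\Lambda(\hat x)=-2\alpha_1D^\top\psi'(\hat d),$
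\begin{equation*}
\Lambda(x)\geq\Lambda(\hat x)-2\alpha_1\ip{\psi'(\hat d)}{Dx-\hat d}+w_1\phi(x_1-\hat x_1).
\end{equation*}
As $w_1\geq c,$ integration in the coordinates $(x_1,Dx)$ gives
\begin{equation*}
M(\alpha)\lesssim e^{-\Lambda(\hat x)/2}\prod_{i=1}^{n-1}\Big\{c(\alpha)\int\exp\big(\alpha_1\psi'(\hat d_i)(t-\hat d_i)-\alpha\psi(t)\big)dt\Big\}.
\end{equation*}
Up to a factor free of $\alpha,$ the $i$th term is the expectation of $\cosh(\alpha_1\psi'(\hat d_i)t)$ under the density $c(\alpha)e^{-\alpha\psi(t)}.$ This function and $\psi$ both increase with $|t|,$ so the expectation is non-increasing in $\alpha.$ At $\alpha=\alpha_1$ the term equals
\begin{equation*}
e^{-\alpha_1\psi(\hat d_i)}c(\alpha_1)\int e^{-\alpha_1\chi_i(t)/2}dt=e^{-\alpha_1\psi(\hat d_i)}(1+O(r_2^2)),
\end{equation*}
because $\chi_i$ is convex and $\chi_i''=1+O(r_2^2)$ on $[-2r_2,2r_2].$ Since $nr_2^2\to0,$ we get $M(\alpha)\lesssim\exp(-\en_{\alpha_1}(\hat x)/2)$ for all $\alpha\geq\alpha_1.$ It remains to apply \eqref{lap} at $\alpha_1.$
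\end{proof}

\begin{lemma}
\label{small}
We have $\int_0^{n^{2\kappa}}M(\alpha)\varpi(\alpha)d\alpha\leq\exp(-A_n/2-cn^{1-4\kappa}).$
\end{lemma}

\begin{proof}
Let $\sigma_i=s_0(t_{i-1})$ and $R_i=\sigma_i\exp((Z_i^2-x_i-y_ie^{-x_i})/2).$ Since
\begin{equation*}
\sum_i(\log\sigma_i^2+Z_i^2)=A_n+O_\pp(n^{1-\beta}+\sqrt n),
\end{equation*}
it suffices to bound the prior integral of $\prod_iR_i$ over $\{\alpha\leq n^{2\kappa}\}$ by $\exp(-cn^{1-4\kappa}).$

We first pass to conditionally Gaussian observations. Put $\delta=n^{-\beta/8}$ and $\Omega_i=\{y_i<(1-\delta)\sigma_i^2Z_i^2\}.$ On $\Omega_i,$ either $|Z_i|\leq\delta$ or $|\sqrt n(X_{t_i}-X_{t_{i-1}})-\sigma_iZ_i|>\sigma_i\delta^2/2.$ The last difference has conditional second moment $O(\delta^8),$ so $\pp(\Omega_i|\mathcal F_{t_{i-1}})\lesssim\delta.$ Let $\tilde R_i$ be $R_i$ with $y_i$ replaced by $(1-\delta)\sigma_i^2Z_i^2,$ and let $R_i^*=\sigma_iy_i^{-1/2}e^{Z_i^2/2}.$ Then $R_i\leq\tilde R_i$ off $\Omega_i,$ and $R_i\leq R_i^*$ always. Therefore
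\begin{equation}
\label{couple}
\prod_iR_i\leq\exp\Big(\sum_i\mathbf 1_{\Omega_i}|\log R_i^*|\Big)\prod_i(\tilde R_i+\mathbf 1_{\Omega_i}).
\end{equation}
The exponent does not depend on $x.$ By Lemma \ref{noise} and the Cauchy--Schwarz inequality it is $O_\pp(n\sqrt\delta)=o_\pp(n^{1-4\kappa}).$

Next consider the bounded function $\Upsilon(t)=\cos(\sqrt2t)-2e^{-1/2}\cos t+e^{-1}.$ For a standard normal $Z$ and $\rho>0,$
\begin{equation*}
\ex\,\Upsilon(\sqrt\rho Z)=(e^{-\rho/2}-e^{-1/2})^2\geq c\,(1\wedge\log^2\rho).
\end{equation*}
In particular, $\sum_i\Upsilon(Z_i)=O_\pp(\sqrt n).$ Now $\sqrt{1-\delta}\,\tilde R_i$ is the density of $N(0,\rho_i)$ relative to $N(0,1),$ evaluated at $Z_i,$ where $\rho_i=e^{x_i}/((1-\delta)\sigma_i^2).$ Hence for fixed $x$ and $\lambda\in(0,1),$
\begin{equation*}
\ex\big[(\tilde R_i+\mathbf 1_{\Omega_i})e^{-\lambda\Upsilon(Z_i)}\big|\mathcal F_{t_{i-1}}\big]\leq1-c\lambda(1\wedge\log^2\rho_i)+C\lambda^2+C\delta.
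\end{equation*}
Let $x$ be drawn from the prior given $\alpha\leq n^{2\kappa},$ independently of $\mathcal F.$ For $i\geq2,$ the conditional density of $x_i$ given its predecessors is at most $c(\alpha)\leq c(n^{2\kappa})\lesssim n^\kappa.$ So the conditional mean of $1\wedge\log^2\rho_i$ is at least $cn^{-2\kappa}.$ With $\lambda$ a small multiple of $n^{-2\kappa},$ the right-hand side above has conditional mean at most $1-cn^{-4\kappa}.$ Successive conditioning gives
\begin{equation*}
\ex\int\prod_i(\tilde R_i+\mathbf 1_{\Omega_i})e^{-\lambda\Upsilon(Z_i)}\,\Pi(dx|\alpha)\lesssim\exp(-cn^{1-4\kappa}).
\end{equation*}
We integrate over $\alpha,$ apply Markov's inequality and use \eqref{couple} to finish the proof.
\end{proof}

\begin{lemma}
\label{limits}
Let Assumptions \ref{standing} and \ref{hurst} hold, and let $\ell_0,N_0,g$ and $e_n$ be as in the proof of Theorem \ref{mainthm}.
\begin{enumerate}[(a)]
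\item We have $N=O_\pp(N_0),$ and locally uniformly in $u\in(0,\infty),$
\begin{equation*}
K(u\ell_0)/N_0\convp\tfrac12\Gamma(2H+1)\Theta u^{2H},\qquad T(u\ell_0)/N_0\convp0.
\end{equation*}
\item For $t\in(0,1)$ the processes $e_n(t,\cdot)$ are asymptotically equicontinuous in probability on compact sets. For fixed $u$ and $t\neq t'$ in $(0,1),$ the pair $(e_n(t,u),e_n(t',u))$ converges stably to $(\tau(t,u)Z,\tau(t',u)Z').$ Here $Z,Z'$ are standard normal, $Z,Z',\mathcal F$ are independent, and
\begin{equation*}
\tau^2(t,u)=\tfrac12+\tfrac12(1-H)\Gamma(2H+1)|\gamma_t|^2u^{2H+1}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Here we localise differently. We assume that $b,$ $\nu$ and the H\"older norm of $U$ are bounded, and that $F$ is bounded with a bounded and uniformly continuous derivative. For $H=1$ we assume that $b,$ $f$ and $f'$ are bounded. Let $B_t^H=c_H\int_0^t(t-r)^{H-1/2}dB_r$ for $H<1,$ and $B_t^1=t.$ With $\Delta=|t'-t|,$ we claim that for every $q\ge2$ and uniformly in $t,t',$
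\begin{equation}
\label{tangent}
\begin{gathered}
\|f(t')-f(t)\|_q\lesssim\Delta^H,\\
\|f(t')-f(t)-\gamma_t\cdot(B^H_{t'}-B^H_t)\|_2=o(\Delta^H)\quad\text{as }\Delta\to0.
\end{gathered}
\end{equation}
For $H=1$ this follows from the mean value theorem. For $H<1,$ the increment of $B^H$ is the integral of a deterministic kernel with $L_2$-norm at most $\Delta^H.$ The part of this kernel to the left of $t_-=((t\wedge t')-\sqrt\Delta)\vee0$ has norm $o(\Delta^H).$ The Burkholder--Davis--Gundy inequality gives the first bound. It also shows that in $V_{t'}-V_t$ we can discard $U$ and the integral up to $t_-,$ and replace $\nu_r$ by $\nu_{t_-},$ at a cost of $o(\Delta^H)$ in $L_4(\pp).$ We then replace $\nu_{t_-}$ by $\nu_t$ and apply the mean value theorem to $F.$ This proves \eqref{tangent}. Note that \eqref{eta} remains valid.

Write $h=\ell_0/n,$ so that $h^{2H}\sim1/\ell_0$ and $N_0\sim nh^{2H}.$ By \eqref{tangent}, $\|f_i-f(t)\|_q\lesssim n^{-H}=o(h^H)$ for $t\in[t_{i-1},t_i],$ and $\ex N\lesssim N_0.$ For $t\in(0,1)$ consider the rescaled process $r\mapsto h^{-H}(B^H_{t+hr}-B^H_t).$ By the kernel estimate above, at each $r$ it agrees up to $o(1)$ in $L_2(\pp)$ with a function of the increments of $B$ on $[t-\sqrt h,t+\sqrt h].$ For $H<1$ the covariance of each coordinate converges to that of a standard fractional Brownian motion; this is what the constant $c_H$ is chosen for. For $H=1$ the process is $r\mapsto r.$ Under the weights $k_j,$ the variable $j/\ell$ converges in law, with all moments, to a variable $S$ with density $e^{-|r|}/2.$

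\emph{The limit of $K.$} As $G$ is symmetric and stochastic,
\begin{equation*}
K=\frac12\sum_{i=1}^n\sum_{j\in\mathbb Z}k_j(f_{i+j}-f_i)^2.
\end{equation*}
By \eqref{tangent}, we may replace $f_{i+j}-f_i$ by $\gamma_{t_i}\cdot\Delta_{ij},$ where $\Delta_{ij}$ is the corresponding increment of $B^H.$ The error is $o(N_0)$ in $L_1(\pp).$ The matrices $h^{-2H}\sum_jk_j\Delta_{ij}\Delta_{ij}^\top$ are bounded in $L_2(\pp).$ When $i/n$ tends to an interior point, their mean tends to $u^{2H}\ex|S|^{2H}I=u^{2H}\Gamma(2H+1)I.$ At distinct limit points they are asymptotically uncorrelated. Their average over any fixed time interval therefore converges to this mean in $L_2(\pp).$ Approximating $\gamma$ by step processes gives the limit of $K$ for fixed $u.$ The convergence is locally uniform by monotonicity.

\emph{The limit of $T.$} We have
\begin{equation*}
T=\ip{G\zeta}{f-g}-\ip{\ell DG\zeta}{\ell Dg}.
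\end{equation*}
The coordinates of $G\zeta$ and $\ell DG\zeta$ have $L_2(\pp)$-norm $O(h^H).$ Up to $o(h^H),$ those of $f-g$ and $\ell Dg$ are bounded multiples of averages of increments of $f$ over at most $h$ units of time. By \eqref{tangent} we may replace these increments by $\gamma_{t_i}$ times increments of $B^H,$ at a cost of $o(N_0)$ in $L_1(\pp).$ We may then replace $\gamma$ by a step process, at the cost of an arbitrarily small multiple of $N_0.$

What remains is a finite linear combination, with bounded random coefficients, of sums $\sum_j\zeta_jQ_j.$ Each $Q_j$ is a Wiener integral with respect to $B$ or a constant. Since $G$ and $\ell DG$ have bounded absolute column sums, $\|Q_j\|_2\lesssim h^H.$ For $i\neq j$ the product $\zeta_i\zeta_j$ lies in the fourth Wiener chaos, whereas $Q_iQ_j$ has degree at most two. Thus $\ex[\zeta_iQ_i\zeta_jQ_j]=0,$ and each sum is $O_\pp(\sqrt nh^H)=o_\pp(N_0).$ This proves the claim for fixed $u.$ It holds locally uniformly because $|\ell T'|\leq2|G\zeta|K^{1/2}=O_\pp(N_0),$ by \eqref{dG} and the monotonicity of $|G\zeta|$ and $K.$

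\emph{Part (b).} Let $i=\lceil nt\rceil.$ By \eqref{dG}, \eqref{eta} and \eqref{tangent}, the process $u\mapsto\sqrt{\ell_0}((G_{u\ell_0}y)_i-v_i)$ and its derivative are bounded in $L_2(\pp),$ locally uniformly in $u.$ It is therefore tight in the space of continuous functions. The equicontinuity of $e_n(t,\cdot)$ follows on expanding the logarithm.

Now fix $u.$ In $(G\eta)_i,$ the term $\eta^1$ and the indices with $|t_{j-1}-t|>\sqrt h$ contribute $o_\pp(\ell^{-1/2}).$ For the other indices, the variables $\eta_j^0-s_0^2(t-\sqrt h)\zeta_j$ are martingale differences with $L_2(\pp)$-norm $o(1).$ Hence $(G\eta)_i=s_0^2(t)(G\zeta)_i+o_\pp(\ell^{-1/2}).$ Treating $(Gv)_i-v_i$ by Taylor's formula and \eqref{tangent}, we obtain
\begin{equation*}
e_n(t,u)=\sqrt\ell\,(G\zeta)_i+\gamma_t\cdot\sqrt\ell\sum_jk_j\Delta_{ij}+o_\pp(1).
\end{equation*}
The first term converges in law to $N(0,1/2)$ by Lyapunov's theorem, as $2\ell\sum_jk_j^2\to1/2.$ For $H=1$ the second term tends to zero by the symmetry of $k.$ For $H<1$ the vector $\sqrt\ell\sum_jk_j\Delta_{ij}$ is centred Gaussian with independent coordinates. Their variance tends to
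\begin{equation*}
u^{2H+1}\big(\ex|S|^{2H}-\tfrac12\ex|S-S'|^{2H}\big)=\tfrac12(1-H)\Gamma(2H+1)u^{2H+1},
\end{equation*}
where $S'$ is an independent copy of $S,$ so that $S-S'$ has density $(1+|r|)e^{-|r|}/4.$

Collect $\sqrt\ell(G\zeta)_i$ and $\sqrt\ell\sum_jk_j\Delta_{ij},$ at both $t$ and $t',$ into a vector $\Xi_n.$ Its coordinates lie in the first and second Wiener chaoses of $B,$ and its covariance matrix converges to a diagonal matrix. For such vectors, coordinatewise convergence to normal laws implies joint convergence \citep{peccati05}.

Finally, $\Xi_n$ is asymptotically independent of every bounded random variable $Y.$ Indeed, $\Xi_n$ is a function of $B,$ so we may replace $Y$ by $\ex[Y|B].$ The latter can be approximated in $L_1(\pp)$ by functions of the increments of $B$ outside small fixed neighbourhoods of $t$ and $t'.$ Up to $o_\pp(1),$ the vector $\Xi_n$ depends only on the increments inside these neighbourhoods. The convergence is therefore stable, and (b) follows.
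\end{proof}

\end{document}
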